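# The Probability of an Equitable and Pareto Optimal Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation of indivisible goods is *equitable* if it gives all agents the same utility. We ask how likely a random instance is to admit an allocation that is both equitable and Pareto optimal. We answer this for any fixed number $n\ge2$ of agents and $m\to\infty$ goods, with additive values drawn independently and uniformly from $\{1,\dots,K\}$, where $K\ge2$ may depend on $m$ in any way. The probability tends to $1/n$ when $K\ll m/\ln m$ and to zero when $K\gg m/\ln m$, and we give a closed formula for the transition. Requiring envy-freeness as well does not change these limits. Above the transition, we also find the limiting distribution of the inequality left by the Leximin rule.

## 1 Introduction

A planner who divides goods among agents may wish to leave them all equally well off, and to waste nothing in doing so. These requirements are *equitability* (EQ) and *Pareto optimality* (PO). With indivisible goods, they often cannot be met together.

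Freeman, Sikdar, Vaish and Xia (2019) showed that deciding whether an EQ+PO allocation exists is strongly NP-hard. They also showed that for positive valuations, the Leximin rule achieves Pareto optimality together with equitability up to any good. In their experiments, an exact EQ+PO allocation existed in about 1% of the real instances and in none of the synthetic ones. They described exact equitability as a knife-edge property, in contrast with envy-freeness (EF), which large random instances almost always admit.

We ask how wide this knife edge is. The answer must depend on the precision with which values are reported, since with continuously distributed values an exact tie has probability zero. We therefore let each agent rate each good uniformly at random on a scale from $1$ to $K$. The number of agents $n$ is fixed and the number of goods $m$ grows. Table 1 summarizes the answer.

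| Scale | Limiting probability of EQ+PO, and of EQ+EF+PO |
|---|---|
| $2\le K\ll m/\ln m$ | $1/n$ |
| $K\sim \dfrac{\pi^2n}{6(n-1)b}\cdot\dfrac m{\ln m}$, with $b>0$ fixed | $-\dfrac{\ln\left(1-(1-e^{-b})^n\right)}{nb}$ |
| $K\gg m/\ln m$ | $0$ |

*Table 1: Summary of results, for fixed $n\ge2$ and independent uniform values in $\{1,\dots,K\}$.*

Our main findings in this model are as follows.

- A single formula gives the probability of EQ+PO up to $o(1)$, for every sequence $K\ge2$ (Theorem 1). However coarse the scale, its limit never exceeds $1/n$.
- Envy-freeness comes at no further cost, because Leximin is envy-free with high probability (Proposition 1).
- When $K\gg m/\ln m$, the amounts by which the other agents exceed the worst-off agent under Leximin are asymptotically independent exponential variables, with mean of order $K\ln m/m$. No Pareto optimal allocation has a disparity of smaller order (Theorem 2).

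**Related Work.** Dickerson et al. (2014) initiated the study of envy-freeness in random instances. Manurangsi and Suksompong (2021) sharpened their thresholds, and Bai and Gölz (2022) obtained EF+PO for agents with different distributions by maximizing a weighted welfare. Glazner and Leshem (2026) study the asymptotic max-min value of random instances. Hosseini et al. (2026) study the compatibility of approximate envy-freeness and equitability in the worst case. We know of no earlier estimate of the probability of EQ+PO.

The technically closest results concern random integer programs. Lueker (1982), Dyer and Frieze (1989, 1992), and Borst, Dadush and Mikulincer (2023) prove integrality gaps of $O(\ln^2m/m)$ for programs with $m$ variables and a fixed number of resource constraints. We borrow their idea of repairing a fractional optimum with variables of small reduced cost. The last of these papers uses Fourier inversion, following Hoberg and Rothvoss (2019), and so do we. Such gap bounds would suggest a transition at $K\approx m/\ln^2m$. The true transition comes later, because it is governed by the spacing between the best integral solutions and not by their distance from the fractional optimum.

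Without Pareto optimality, and for two identical agents, our question becomes random number partitioning, whose transition occurs at exponentially large $K$ (Borgs, Chayes and Pittel, 2001). Our proof of a Poisson limit, by factorial moments with tuples of solutions sorted by rank, follows the approach of Borgs, Chayes, Mertens and Nair (2009) to that problem.

## 2 Preliminaries

**Problem instance.** There are $n\ge2$ agents and $m$ goods. Valuations are additive, and the values $v_{i,g}$ are independent and uniform on $[K]=\{1,\dots,K\}$, where $K=K(m)\ge2$.

**Allocations.** An allocation $A=(A_1,\dots,A_n)$ is a partition of the goods. Its *utility vector* is $u(A)=(v_i(A_i))_{i\in[n]}$, and its *disparity* is $\max_iu_i(A)-\min_iu_i(A)$. It is EQ if its disparity is zero, and EF if $v_i(A_i)\ge v_i(A_k)$ for all $i,k$. It is PO if no allocation $B$ has $u(B)\ge u(A)$ and $u(B)\neq u(A)$.

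**Leximin-optimal allocations.** A Leximin-optimal allocation maximizes the smallest utility, then the second smallest, and so on. It is always PO. An EQ+PO allocation exists if and only if every allocation that maximizes the smallest utility is EQ.

**Asymptotic notation.** We fix $n$, let $m\to\infty$, and put
$$L=\ln m,\qquad \beta=\frac{\pi^2n}{6(n-1)}\cdot\frac{m}{KL}.$$
"With high probability" (whp) means with probability $1-o(1)$. The symbols $O_P$ and $o_P$ denote bounds in probability. Implied constants may depend on $n$ and on parameters declared fixed. We write $|x|$ for the maximum norm, $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

**Welfare.** Let $W=\sum_g\max_iv_{i,g}$. Let $A^0$ give each good to a uniformly random agent among those who value it most. By symmetry and Chebyshev's inequality, $W/n$ and all the $u_i(A^0)$ equal $\mathbb EW/n+O_P(K\sqrt m)$.

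**Safe goods.** A good is *safe for $i$* if $v_{i,g}>2K/3$ and $v_{k,g}\le K/2$ for all $k\ne i$. Whp each agent has $\Omega(m)$ safe goods.

## 3 Results

### 3.1 Equitability and Pareto Optimality

For $b>0$, define
$$F_n(b)=-\frac{\ln\left(1-(1-e^{-b})^n\right)}{nb}.$$
This function is always below $1/n$. It tends to $0$ as $b\to0$ and to $1/n$ as $b\to\infty$.

**Theorem 1 (Probability of EQ+PO).** *Fix $n\ge2$, and let the values be independent and uniform on $[K]$, for any sequence $K=K(m)\ge2$. An EQ+PO allocation exists with probability $F_n(\beta)+o(1)$. The same holds for EQ+EF+PO.*

The second assertion follows from the first by the next observation.

**Proposition 1 (Leximin is envy-free).** *In the setting of Theorem 1, whp every Leximin-optimal allocation is EF.*

*Proof.* Such an allocation $A$ has smallest utility at least that of $A^0$. Hence all its utilities are $W/n+o(mK)$, and its welfare is $W-o(mK)$. Misplacing a safe good loses more than $K/6$ in welfare, so each $A_k$ contains $\Omega(m)$ goods that are safe for $k$. For $i\ne k$ we get
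$$v_i(A_k)\le\sum_{g\in A_k}\max_lv_{l,g}-\Omega(mK)\le v_k(A_k)-\Omega(mK)<v_i(A_i).\qquad\square$$

On a coarse scale, the limit $1/n$ has a simple explanation.

**Proposition 2 (Coarse scales).** *Suppose $2\le K\le m^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Whp, an EQ+PO allocation exists if and only if $n$ divides $W$. The probability of this tends to $1/n$.*

*Proof.* Split the goods into $n-1$ groups of nearly equal size. For $i<n$ and an integer $a\in[K/2,K]$, a good satisfies $v_{i,g}=v_{n,g}=\max_lv_{l,g}=a$ with probability $\Omega(K^{-2})$. By Chernoff's bound, whp for all $i$ and $a$, each of the agents $i$ and $n$ holds in $A^0$ a stock of $\Omega(m/K^2)$ such goods from group $i$. Moving them between $i$ and $n$ preserves welfare.

Let $t=\lfloor W/n\rfloor$. Half of each stock, taken over all $a$, has total value $\Omega(m)\gg K\sqrt m$. Moving these goods one at a time brings agent $i$ within $K$ of $t$. The other halves allow $\Omega(m/K)\gg K$ swaps of goods with consecutive values, in either direction, so agent $i$ can be brought to exactly $t$.

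We obtain a welfare-maximizing allocation with utilities $(t,\dots,t,t+r)$, where $r=W\bmod n$. If $r=0$, it is EQ+PO. Otherwise it dominates every EQ allocation, since the common utility of such an allocation is at most $t$.

Finally, $\max_iv_{i,g}$ takes each integer value in $[K/2,K]$ with probability $\Omega(1/K)$. Pairing consecutive values shows that $|\mathbb E\,\zeta^{\max_iv_{i,g}}|\le1-\Omega(1)$ for every $n$th root of unity $\zeta\ne1$. So $W$ is asymptotically uniform modulo $n$. $\square$

This argument breaks down near $K=\sqrt m$, where ties become too rare to balance the utilities. The rest of the proof of Theorem 1 is in the appendix, and the idea is as follows.

Take approximately optimal dual weights for the fractional max-min problem, and give each good to the agent with the highest weighted value. The best integral allocations differ from this one only on goods that are nearly tied. We show that their utility vectors locally form a Poisson process on $\mathbb Z^n$, whose intensity falls by a factor of about $e^{-\beta}$ for each extra unit of utility. An EQ+PO allocation is an undominated point of this process on the diagonal, and $F_n(\beta)$ is the probability of finding one. The boundary case $K=m^{1/2+o(1)}$ needs a separate exchange argument.

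### 3.2 The Inequality That Remains

Above the transition, the same Poisson process shows how close to equitable a Pareto optimal allocation can be.

**Theorem 2 (Disparity on fine scales).** *In the setting of Theorem 1, suppose $K\ln m/m\to\infty$. Let $E_1,\dots,E_n$ be independent exponential variables with mean $1$.*

*(a) The utility vector $u$ of a Leximin-optimal allocation satisfies, in distribution,*
$$\beta\,\big(u_i-\min_ku_k\big)_{i\in[n]}\longrightarrow\big(E_i-\min_kE_k\big)_{i\in[n]}.$$
*In particular, for fixed $x>0$, its disparity is at most $x/\beta$ with probability tending to $(1-e^{-x})^{n-1}$.*

*(b) For fixed $x>0$, the probability that some PO allocation has disparity at most $x/\beta$ is at most $x^{n-1}+o(1)$.*

Thus the least disparity of a PO allocation has order $K\ln m/m$ in probability. The two probabilities in the theorem agree to first order as $x\to0$.

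## 4 Discussion

In our model, exact equitability is compatible with Pareto optimality with probability close to $1/n$ until the scale has about $m/\ln m$ levels. Beyond that point it disappears, although the disparity of Leximin is still only of order $\ln m/m$ times the value of a typical good.

Our results are asymptotic and give no rate of convergence, so they do not predict the frequencies that Freeman et al. observed on small, normalized instances. Natural next steps are normalized valuations, agents with different distributions, and a growing number of agents.

## References

- Y. Bai and P. Gölz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. *IJCAI*, 2022.
- C. Borgs, J. Chayes, S. Mertens and C. Nair. Proof of the local REM conjecture for number partitioning I. *Random Structures & Algorithms* 34, 2009.
- C. Borgs, J. Chayes and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19, 2001.
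- S. Borst, D. Dadush and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. *SODA*, 2023.
- J. Dickerson, J. Goldman, J. Karp, A. Procaccia and T. Sandholm. The computational rise and fall of fairness. *AAAI*, 2014.
- M. Dyer and A. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research* 14, 1989.
- M. Dyer and A. Frieze. Probabilistic analysis of the generalised assignment problem. *Mathematical Programming* 55, 1992.
- R. Freeman, S. Sikdar, R. Vaish and L. Xia. Equitable allocations of indivisible goods. *IJCAI*, 2019. arXiv:1905.10656.
- N. Glazner and A. Leshem. Asymptotic max-min fair allocation with random utilities. arXiv:2609.19319, 2026.
- R. Hoberg and T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. *SODA*, 2019.
- H. Hosseini, S. Pathak, L. Xia and C. Zhang. Simultaneous envy-free and equitability guarantees. arXiv:2608.26410, 2026.
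- G. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, 1982.
- P. Manurangsi and W. Suksompong. Closing gaps in asymptotic fair division. *SIAM Journal on Discrete Mathematics* 35, 2021.

## 5 Appendix

By passing to subsequences, we may assume that $\ln K/\ln m\to\kappa\in[0,\infty]$ and $\beta\to b\in[0,\infty]$. Proposition 2 settles $\kappa<1/2$, so from now on $\kappa\ge1/2$.

### 5.1 Shifting the Utilities

Call an allocation *orderly* if every safe good goes to the agent for whom it is safe. Let $\mathcal U$ be the set of utility vectors of orderly allocations. For $d\in\mathbb Z^n$, let
$$\mathrm{OPT}(d)=\max_{u\in\mathcal U}\min_i(u_i+d_i).$$
Let $T(d)$ be the corresponding maximum over all fractional allocations. By linear programming duality,
$$nT(d)=\min\Big\{w\cdot d+\sum_g\max_iw_iv_{i,g}\ :\ w\ge0,\ \textstyle\sum_iw_i=n\Big\}.\tag{1}$$
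The *loss* of an allocation $A$ at $w$ is $\sum_g\max_iw_iv_{i,g}-w\cdot u(A)$. It is a sum of nonnegative terms, one for each good.

Let the $\sigma$-field $\mathcal F$ record which goods are safe for whom, and all values of the other goods. Let $s_i$ be the total value to $i$ of the goods safe for $i$. Then $\mathcal U-s$ is determined by $\mathcal F$.

**Lemma 1 (Shifts).** *Given $\mathcal F$, and provided each agent has $\Omega(m)$ safe goods, the $s_i$ are independent and have atoms of size $O(1/(K\sqrt m))$. The laws of $\mathcal U$ and $\mathcal U+d$ have total variation distance $O(|d|/(K\sqrt m))+o(1)$.*

*Proof.* Each $s_i$ is a sum of $\Omega(m)$ independent uniform variables on $\Theta(K)$ consecutive integers. Its law is log-concave, so it is unimodal and its largest atom is at most a constant divided by its standard deviation. Shifting a unimodal law by one changes it in total variation by its largest atom. $\square$

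**Lemma 2 (Rounding).** *Let $\omega\to\infty$ with $\omega\le L$, and put $\rho=Km^{-1/5}$. Whp, for all $|d|\le K\sqrt m$, every minimizer in (1) has $|w-\mathbf 1|\le\omega/\sqrt m$, and $T(d)-\mathrm{OPT}(d)=O(\rho)$.*

*Proof.* Suppose a minimizer has $|w-\mathbf 1|>\omega/\sqrt m$, and put $\gamma=\omega/(n^2\sqrt m)$. The agents then split into nonempty sets $I,J$ with $w_i\ge(1+\gamma)w_k$ and $w_i>0$ for all $i\in I$, $k\in J$. Let $M_I(g)$ and $M_J(g)$ be the highest values for $g$ in the two sets. By complementary slackness, an optimal fractional allocation gives the agents in $J$ total utility at most
$$\sum_gM_J(g)\,\mathbb 1\{M_J(g)\ge(1+\gamma)M_I(g)\}.$$
With probability $\Omega(\gamma)$, a good is given to $J$ by $A^0$, has $M_J(g)\ge K/2$, and is omitted from this sum. (If $\gamma K<1$, exact ties supply this probability.) So the sum is at most $|J|\,\mathbb EW/n-\Omega(\omega K\sqrt m)+O_P(K\sqrt m)$. Whp this contradicts the bound $T(d)\ge\mathbb EW/n-O_P(K\sqrt m)$ given by $A^0$, simultaneously for all $J$ and $d$.

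In particular $w>0$, so every fractional optimum has $u_i+d_i=T(d)$ for all $i$. A basic optimum splits at most $n$ goods. Giving each of them to one of its sharers yields an orderly allocation with zero loss and $|u_i+d_i-T(d)|\le nK$.

Cover $[K/2,K]$ by $O(m^{1/5})$ subintervals of length $\rho$. Whp, for each subinterval and each ordered pair $(i,k)$, there are $\Omega(m^{3/5})$ goods with $v_{i,g}$ in the subinterval, $\rho\le v_{i,g}-v_{k,g}\le2\rho$, and all other values at most $K/3$. These goods are not safe, and our allocation gives them to $i$. Moving one to $k$ transfers any prescribed amount in $[K/2,K]$ up to an error $O(\rho)$, at loss $O(\rho)$.

Every number in $[-nK,nK]$ is a signed sum of $O(1)$ such amounts. Hence $O(1)$ moves to and from agent $n$ bring all other agents within $O(\rho)$ of $T(d)$. The total loss is $O(\rho)$, so agent $n$ is also within $O(\rho)$ of $T(d)$. $\square$

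It follows that at a minimizer of (1),
$$\min_i\big(u_i(A)+d_i\big)\ge\mathrm{OPT}(d)-x\quad\Longrightarrow\quad A\text{ has loss at most }nx+O(\rho).\tag{2}$$
Misplacing a safe good loses at least $K/7$. So whp every allocation with smallest utility at least $\mathrm{OPT}(0)-o(K)$ is orderly. This covers all Leximin-optimal allocations, all PO allocations with disparity $o(K)$, and anything that dominates an allocation at that level. **We may therefore prove both theorems with $\mathcal U$ in place of the set of all utility vectors.**

**Lemma 3 (Upper bound).** *Let $\mathcal E_i$ be the event $\mathrm{OPT}(-e_i)<\mathrm{OPT}(0)$. The set $\mathcal U$ has an undominated point with equal coordinates if and only if all of $\mathcal E_1,\dots,\mathcal E_n$ occur. Moreover, $\Pr(\mathcal E_i)\to1/n$.*

*Proof.* The event $\mathcal E_i$ says that agent $i$ gets exactly $\mathrm{OPT}(0)$ in every max-min vector, which gives the first claim. For the second, change $d$ from $0$ to $-\mathbf 1$ one coordinate at a time. The integer $\mathrm{OPT}(d)$ drops in exactly one of the $n$ steps. By Lemma 1, it drops in step $i$ with probability $\Pr(\mathcal E_i)+o(1)$. The probabilities $\Pr(\mathcal E_i)$ are equal by symmetry. $\square$

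### 5.2 Proof of Theorem 1 for $\kappa=1/2$

By Lemma 3, it suffices to show that $\mathrm{OPT}(-e_i)=\mathrm{OPT}(-e_k)$ whp, for all $i\neq k$. Put $J=\lfloor m^{0.9}\rfloor$ and $o_j=\mathrm{OPT}(j(e_k-e_i))$. By Lemma 1, it is enough to show that whp $o_j\ne o_{j+1}$ for only $o(J)$ indices $0\le j<J$. By (1) and Lemma 2, the integers $o_0,\dots,o_J$ take only $O(JL/\sqrt m+\rho)=m^{0.4+o(1)}$ distinct values.

**Small ties.** Let $\delta=1/(20n)$ and $a=\lceil m^{1/2-\delta}\rceil$. Call $g$ a *small tie* if $v_{i,g}=v_{k,g}\in[a,3a]$ and all other values are at most $a/2$. The expected number of small ties of each value is $m^{-(n-2)\delta+o(1)}$. So whp their total value is $m^{0.95+o(1)}\gg J$.

Whp there are also, for each power of two $2^r\le a$, three pairs of small ties whose values differ by $2^r$, with all these pairs disjoint. To see this, split the goods into $O(L)$ equal blocks and use two blocks for each pair. With probability $1-o(1/L)$, the first block contains small ties of at least $m^{0.4}$ distinct values in $[a,2a]$. The number of partners for them in the second block is then binomial with mean at least $m^{0.3}$.

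**Transfers.** Take an orderly allocation attaining $o_j$. Since $a\gg\rho$, (2) shows that it gives every small tie to $i$ or $k$. Reassign each chosen pair so that $i$ and $k$ get one good each. The two ways of doing so differ by $2^r$. Together, the pairs therefore realize at least $3a$ consecutive net transfers, all of absolute value at most some $J_0=O(aL)$.

One of the two agents holds half the value of the remaining small ties, and can hand them over in steps of at most $3a$. So in one of the two directions, every integer amount in $[J_0,J]$ can be transferred exactly. Thus either $o_{j+x}\ge o_j$ for all $x\in[J_0,J]$, or $o_{j-x}\ge o_j$ for all such $x$.

**Counting.** Fix a value $t$, and let $j_0$ be the least index of the first kind with $o_{j_0}=t$. All indices in $[j_0+J_0,J]$ have value at least $t$. So at most $J_0+1$ indices of the first kind have value $t$ and a neighbor in $[0,J]$ with a smaller value. The same holds for the second kind. The number of changes is therefore $O(J_0)\,m^{0.4+o(1)}=o(J)$. $\square$

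### 5.3 The Poisson Limit

From now on $\kappa>1/2$. Fix $\eta\in(0,1/10)$ with $K\ge m^{1/2+2\eta}$.

**Admissible weights.** A deterministic vector $w$ with $\sum_iw_i=n$ is *admissible* if $|w-\mathbf 1|\le m^{-\eta}$ and
$$\Big|\sum_ij_i/w_i\Big|\ge m^\eta/K\quad\text{for all }j\in\mathbb Z^n\text{ with }0<|j|\le L^4.\tag{3}$$
All estimates for admissible $w$ are uniform in $w$.

**Moves.** Rank the agents by $w_iv_{i,g}$, breaking ties by index. If $i$ is first and $k$ is second, then $g$ has *owner* $i$, *type* $(i,k)$, *pair* $\{i,k\}$ and *move* $X_g=v_{k,g}e_k-v_{i,g}e_i$. Put $X_S=\sum_{g\in S}X_g$.

Let $U_w$ be the utility vector when every good goes to its owner. The points of $\mathcal X_w=\mathcal U-U_w$ are called *attained*. A point $x\in\mathbb Z^n$ has loss $\xi(x)=-w\cdot x$ and *cost* $c(x)=\beta\xi(x)$. Attained points have nonnegative cost. We abbreviate $\xi_g=\xi(X_g)$ and $c_g=c(X_g)$.

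**Lines and orthants.** The *line of* $y\in\mathbb Z^n$ is $\{t\mathbf 1-y:t\in\mathbb Z\}$. The *orthant* of $z$ is $\mathcal O(z)=\{x\in\mathbb Z^n:x\ge z\}$. The set $y+\mathcal X_w$ has an undominated point with equal coordinates exactly when some $z$ on the line of $y$ is the only attained point of $\mathcal O(z)$.

**Lemma 4 (Near ties).** *For admissible $w$, $\alpha\in[0,1]$ and $0\le x\le Km^{-\eta}$,*
$$\Pr\big(g\text{ has type }(i,k),\ v_{k,g}\le\alpha K,\ \xi_g\le x\big)=\frac{\alpha^{n-1}x+O(xm^{-\eta}+|w-\mathbf 1|)}{(n-1)K}.$$

*Proof.* Write $w_k/w_i=1+\gamma$. Then $\gamma=O(|w-\mathbf 1|)$, and $1/|\gamma|=O(Km^{-\eta})$ by (3). Given $v_{k,g}=a$, the value $v_{i,g}$ must lie in an interval of length $x/w_i$ starting at $(1+\gamma)a$.

As $a$ runs through a block of $\lfloor1/|\gamma|\rfloor$ consecutive integers, this starting point goes once around $\mathbb R/\mathbb Z$ in steps of $\gamma$. So the number of integers in the interval averages $x/w_i+O(|\gamma|)$ over the block. The remaining agents rank below $k$ with probability $(a/K)^{n-2}+O(m^{-\eta})$, which varies by $O(m^{-\eta})$ on a block. Now sum over blocks. Those within $O(Km^{-\eta})$ of $\alpha K$ or of $K$ affect only the error term. $\square$

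Until the end of Lemma 5, assume that $w$ is admissible and $\beta\le L^3$. Then $(L/\beta+1)/K=L^{O(1)}/m$.

**Free and base goods.** Call $g$ *marginal* if $c_g\le nL$. A marginal good is *free* if $c_g\le L^{-2/3}$, and *base* otherwise. Let $\mathcal G$ record which goods are free, their types, and all values of the other goods.

By Lemma 4, for $x\le nL$ the expected number of goods of a given type with cost at most $x$ is $6Lx/(\pi^2n)+O(m^{-\eta/2})$. So whp there are $O(L^2)$ marginal goods, and $\Theta(L^{1/3})$ free goods of each type. The free goods then have total cost $o(1)$. We denote their number by $\ell$.

A good has three weighted values within $nL/\beta$ of each other with probability $m^{-2+o(1)}$, and marginal goods are not safe. So whp the attained points of cost at most $nL$ are exactly the points $X_S$ of cost at most $nL$, where $S$ ranges over sets of marginal goods.

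Since $\int_0^\infty\ln(1+e^{-x})\,dx=\pi^2/12$, Chebyshev's inequality gives, for each pair and each $\lambda\in[1/2,1]$,
$$\sum_{g\text{ base with this pair}}\ln(1+e^{-\lambda c_g})=\frac L{n\lambda}+O_P(\sqrt L).\tag{4}$$
Define
$$Z=2^\ell\prod_{g\text{ base}}(1+e^{-c_g}),\qquad\Delta=\frac{\beta w_n}{K^{n-1}},\qquad Q=\prod_i(1-e^{-\beta w_i})^{-1},$$
and define $c^\circ$ by $Ze^{c^\circ}\Delta Q=L^{n/2}$. Since $Q=\Theta(\max\{1,\beta^{-n}\})$, we have
$$Ze^{c^\circ}=m^{n-1}L^{O(1)}\qquad\text{and}\qquad c^\circ=\tfrac{n-1}2L+O_P(\sqrt L).\tag{5}$$

**Typical sets.** A set of marginal goods is *typical* if it contains a base good and, for each pair, its base goods with that pair have total cost at most $L/n+L^{4/5}$.

**Lemma 5 (Poisson limit).** *Let $w$ be admissible and $\beta\le L^3$. There is a $\mathcal G$-measurable $c^*=c^\circ+O_P(1)$ with the following properties. Put $\mu(x)=e^{c(x)-c^*}/Q$, so that $\mu(\mathcal O(z))=e^{c(z)-c^*}$. Fix $R,\Lambda,q$, and call $z$ low if $c(z)\le c^*+\Lambda$.*

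*(a) Let $Y$ be a deterministic set of at most $L^5$ integer vectors with $|y|\le RK$. Whp the following holds for all low $z,z'$ on the lines of $Y$ and all disjoint $H_1,\dots,H_q\subseteq\mathcal O(z)\cup\mathcal O(z')$. Given $\mathcal G$, the counts $\#\{S\text{ typical}:X_S\in H_a\}$ are within $o(1)$ in total variation of independent Poisson variables with means $\mu(H_a)$.*

*(b) Let $|y_0|\le RK$. Whp the following holds for all but an $o(1)$ fraction of $y\in y_0+[K]^n$. If $z$ is low and on the line of $y$, then every attained point of $\mathcal O(z)$ equals $X_S$ for a typical $S$.*

Lemma 5 concerns fixed weights, whereas the optimal weights depend on the instance. The next lemma bridges the two, and does not need $\beta\le L^3$.

**Lemma 6 (Transfer).** *Let $f=f_m$ map finite subsets of $\mathbb Z^n$ to $[0,1]$ and be invariant under translation by $\mathbf 1$. Suppose that for each fixed $R$, uniformly over admissible $w$ and $|y_0|\le RK$, the average of $f(y+\mathcal X_w)$ over $y\in y_0+[K]^n$ is at least $\alpha-o_P(1)$. Then $\mathbb Ef(\mathcal U)\ge\alpha-o(1)$.*

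Applied to $1-f$, the lemma also transfers upper bounds. Lemmas 5 and 6 are proved in Sections 5.5 and 5.6.

### 5.4 Proofs of Theorems 1 and 2 for $\kappa>1/2$

We verify the hypothesis of Lemma 6. Let $w$ be admissible and let $y$ be uniform on $y_0+[K]^n$.

By (3), some $i$ has $\Omega(m^\eta/K)\le|w_i-1|\le m^{-\eta}$. Summing a geometric series in $y_i$ shows that each fixed nonzero Fourier coefficient of $w\cdot y \bmod n$ is $O(m^{-\eta})$. Hence
$$w\cdot y\text{ is asymptotically uniform on }\mathbb R/n\mathbb Z.\tag{6}$$

Suppose first that $b<\infty$. The largest orthant of a low point on the line of $y$ has mass at least $e^{\Lambda-n\beta}$. So, except with a probability that vanishes as $\Lambda\to\infty$, it contains an attained point, and then it determines the max-min points of $y+\mathcal X_w$.

The part of this orthant with nonnegative cost has diameter $O(L/\beta)=o(K)$. For two independent choices of $y$, these parts are whp disjoint, so by Lemma 5 their contents are asymptotically independent given $\mathcal G$. By Chebyshev's inequality, each average over $y$ below therefore equals, up to $o_P(1)$, its expectation under a Poisson process of intensity $\mu$.

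**Case $0<b<\infty$.** Consider the events that $z$ is the only occupied point of $\mathcal O(z)$, for $z$ on the line of $y$. They are disjoint. Up to an error that vanishes as $\Lambda\to\infty$, only the boundedly many $z$ with $|c(z)-c^*|\le\Lambda$ matter. Writing $x=e^{c(z)-c^*}$, the event for $z$ has Poisson probability
$$(1-e^{-x/Q})\,e^{-x(1-1/Q)}=e^{-x(1-1/Q)}-e^{-x}.$$
Along the line, $c(z)=\beta(w\cdot y-nt)$. By (6), summing over $t$ and averaging over $y$ gives, up to $o(1)$,
$$\frac1{n\beta}\int_0^\infty\big(e^{-x(1-1/Q)}-e^{-x}\big)\frac{dx}x=-\frac{\ln(1-1/Q)}{n\beta}\longrightarrow F_n(b).$$
Lemma 6 now gives Theorem 1 in this case.

**Case $b=0$.** Let $z$ be the low point of largest cost on the line, and rescale $\mathcal O(z)$ by $x\mapsto\beta(x-z)$. Applying Lemma 5 to boxes shows that the rescaled points converge to the Poisson process on $\mathbb R_+^n$ with density $e^{\Lambda-\sum_ip_i}$ at $p$. All coordinates in this process are almost surely distinct. So its max-min point is unique, and that point and the set of undominated points depend continuously on the configuration.

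Write $p=t\mathbf 1+\sigma$ with $\min_i\sigma_i=0$. The intensity is proportional to the product of $e^{-nt}dt$ and a law for $\sigma$. Under that law a uniformly random coordinate is zero and the others are independent exponentials with mean $1$, which is the law of $(E_i-\min_kE_k)_i$. The max-min point is the one with largest $t$, so its $\sigma$ has this law. Letting $\Lambda\to\infty$ and applying Lemma 6 proves Theorem 2(a). The limit has no atom at $0$, so Theorem 1 follows in this case too.

The orthant above $p$ has mass $e^{\Lambda-\sum_i p_i}$. Hence the expected number of undominated points with $|\sigma|\le x$ is at most
$$\int_{|\sigma|\le x}\int_{\mathbb R}e^{\Lambda-nt-\sum_i\sigma_i}\exp\big(-e^{\Lambda-nt-\sum_i\sigma_i}\big)\,dt\,d\sigma=nx^{n-1}\cdot\frac1n.$$
An undominated vector with disparity at most $x/\beta$ has smallest coordinate within $x/\beta$ of the max-min value. So it comes from $\mathcal O(z)$, except with a probability that vanishes as $\Lambda\to\infty$. Lemma 6 gives Theorem 2(b).

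**Case $b=\infty$.** By Lemma 3, only the lower bound $1/n-o(1)$ is needed. Let $m_1=\min\{m,\lfloor KL^3\rfloor\}$, and let $\beta_1$ be the value of $\beta$ for $m_1$ goods. Then $\beta_1\to\infty$ and $\beta_1=O(L^2)$.

Put $\omega=\beta_1^{1/4}$. Among the first $m_1$ goods, hold $\lfloor\omega m_1/L\rfloor$ in reserve. Lemma 5 applies to the instance formed by the rest of these $m_1$ goods, for which $w$ is still admissible. We mark its quantities with primes, and put $h'=c^{*\prime}/\beta'$.

Let $h=c^*/\beta$ if $m_1=m$, and $h=0$ otherwise. We claim that $h'=h+o_P(1)$.

- If $m_1<m$, then $\beta'=\Theta(L^2)$, and the claim follows from (5).
- If $m_1=m$, note that $\ln Z=\sum_g\ln(1+e^{-\beta\xi_g})+o_P(1)$. By Lemma 4, deleting the reserved goods changes this sum by $O_P(\omega)$, and so does replacing $\beta$ by $\beta'=(1+O(\omega/L))\beta$. Thus $c^*-c^{*\prime}=O_P(\omega)$ and $h-h'=O_P(\omega/\beta)$.

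Fix $\varepsilon>0$. Call $y$ *favorable* if its line has a point $z$ with $\xi(z)-h'\in[\varepsilon,1-\varepsilon]$. By (6), a fraction $(1-2\varepsilon)/n+o(1)$ of all $y$ are favorable. We show that for all but an $o_P(1)$ fraction of them, $z$ is the only attained point of $\mathcal O(z)$.

To attain $z$, we look for a reserved good $g$ with $c'(z-X_g)-c^{*\prime}\in[\Lambda-1,\Lambda]$. This asks $\xi_g$ to lie in a subinterval of $[0,1]$ of length $1/\beta'$, which is independent of the reserved goods. By Lemma 4, the expected number of such goods is $\Theta(\omega)$, so one exists whp.

Condition on the reserved goods, and apply Lemma 5(a) to $Y=\{y+X_g:g\text{ reserved},\ \xi_g\le1\}$, which whp has $O(L^3)$ elements. With probability at least $1-\exp(-e^{\Lambda-1})-o(1)$, we have $z-X_g=X_S$ for a set $S$ of marginal goods of the smaller instance. Then $z$ is attained, and $\Lambda$ may be taken arbitrarily large.

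Every other point of $\mathcal O(z)$ lies in some $\mathcal O(z+e_i)$, and whp $\xi(z+e_i)\le h-\varepsilon/2$. If $h=0$, these points have negative loss and are not attained. Otherwise, take the point of largest loss at most $h-\varepsilon/2$ on the line of $y-e_i$. Its orthant contains $\mathcal O(z+e_i)$ and has mass at most $e^{-\beta\varepsilon/2}=o(1)$. By Lemma 5 for the full instance, it contains an attained point for only an $o_P(1)$ fraction of $y$.

Since $\varepsilon$ is arbitrary, Lemma 6 completes the proof. $\square$

### 5.5 Proof of Lemma 5

The proof relies on Lemmas 7, 8 and 9 below. We first introduce a distribution on sets of base goods.

Given $\mathcal G$, let $\nu$ be the law of a random set $B$ that contains each base good independently with probability $p_g=1/(1+e^{c_g})$. Thus $\nu(B)=2^\ell Z^{-1}e^{-c(X_B)}$. The exponential Markov inequality, with (4) at $\lambda=1$ and $\lambda=1-L^{-1/5}$, gives whp
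$$\nu(B\text{ is not typical})\le\exp(-L^{3/5}/3).\tag{7}$$

Define the linear map $\Phi x=(x_1/K,\dots,x_{n-1}/K,c(x))$, so that $|\det\Phi|=\Delta$. Let $M$ and $\Gamma$ be the mean and covariance of $\Phi X_B$ under $\nu$. In $M$, the types $(i,k)$ and $(k,i)$ cancel on average in the first $n-1$ coordinates. Also $\int_0^\infty x\,dx/(1+e^x)=\pi^2/12$. So Lemma 4 and Chebyshev's inequality give
$$M=\big(0,\dots,0,\tfrac{n-1}2L\big)+O_P(\sqrt L),\qquad\Gamma/L\to\Gamma_0,\qquad\sum_{g\text{ base}}p_g|\Phi X_g|^3=O_P(L).\tag{8}$$
The convergence is in probability. The fixed matrix $\Gamma_0$ is positive definite, because the limiting support of $\Phi X_g$ spans $\mathbb R^n$.

Let $\varphi$ be the Gaussian density with mean $M$ and covariance $\Gamma$. We define $c^*$ by
$$e^{-c^*}=Z\Delta Q\,\varphi(0,\dots,0,c^\circ).$$
By (5) and (8), $c^*=c^\circ+O_P(1)$.

For $\theta\in\mathbb R^n$, let $\|\theta\|_*=\min\{|\tau|:\Phi^{\mathsf T}\tau\equiv\theta\bmod 2\pi\mathbb Z^n\}$. Note that $\Phi^{\mathsf T}\tau=(\tau_1,\dots,\tau_{n-1},0)/K-\beta\tau_nw$.

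**Lemma 7 (Phases).** *The map $\tau\mapsto\Phi^{\mathsf T}\tau\bmod2\pi\mathbb Z^n$ is injective on $|\tau|\le1$. For all $\theta$,*
$$m\,\mathbb E\big[(1-\cos(\theta\cdot X_g))\,\mathbb 1\{1\le c_g\le20\}\big]=\Omega\big(L\min\{1,\|\theta\|_*^2\}\big).$$

*Proof.* If $\Phi^{\mathsf T}\tau=2\pi j$ with $|\tau|\le2$, then $|j|\le L^4$ and $j_i/w_i-j_n/w_n=O(1/K)$. So $j=0$ by (3), which proves injectivity.

Write the left side of the estimate as $L\epsilon^2$. We may assume that $\epsilon$ is below a small constant. It suffices to find $\lambda=O(\epsilon\beta)$ with $\theta\equiv\lambda w+O(\epsilon/K)$, since then $\|\theta\|_*=O(\epsilon)$.

Let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. We use the following fact, which is immediate by induction: if $J\ge1$ and $\|j\alpha\|\le\epsilon'\le1$ for all integers $1\le j\le J$, then $\|\alpha\|\le2\epsilon'/J$.

Fix a type $(i,k)$. Let $\Pi$ be the set of integer pairs $(v_i,v_k)$ with $v_k\in[K/4,3K/4]$ and cost in $[1,20]$. Each occurs with this type with probability $\Theta(K^{-2})$. So the sum of $1-\cos(\theta_kv_k-\theta_iv_i)$ over $\Pi$ is $O(\epsilon^2K/\beta)$.

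Let $\Pi'\subseteq\Pi$ be given by $v_k\in[3K/8,5K/8]$ and cost in $[5,16]$. By the count in Lemma 4, $|\Pi'|=\Theta(K/\beta)$. Compare each point of $\Pi'$ with its translate by an integer vector $(a',a)$, using $1-\cos(\alpha-\alpha')\le2(1-\cos\alpha)+2(1-\cos\alpha')$. Averaging gives
$$\|\theta_ka-\theta_ia'\|=O(\epsilon)\quad\text{whenever }|a|\le K/8\text{ and }|w_ia'-w_ka|\le4/\beta.\tag{9}$$
As before, write $w_k/w_i=1+\gamma$.

*Suppose $\beta\le1$.* Apply (9) with one of $a,a'$ equal to zero. This shows that we may take $|\theta|=O(\epsilon\beta)$. Next, for $a\le K/8$, let $a'$ be the integer nearest $(1+\gamma)a$. Then $\|a(\theta_k-(1+\gamma)\theta_i)\|=O(\epsilon)$, so $\theta_k/w_k-\theta_i/w_i=O(\epsilon/K)$. Take $\lambda=\theta_n/w_n$.

*Suppose $\beta>1$.* Applying (9) with $a=a'\le1/(\beta|\gamma|)$ gives a number $\sigma\equiv\theta_k-\theta_i$ with $\sigma=O(\epsilon\beta|\gamma|)$. For $1\le j\le|\gamma|K/9$, let $a$ be the integer nearest $j/\gamma$, and put $a'=a+j$. Then (9) gives $\|j(\sigma/\gamma-\theta_i)\|=O(\epsilon)$. So $\theta_i$ has a representative
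$$\theta_i'=\sigma/\gamma+O\big(\epsilon/(|\gamma|K)\big)=O(\epsilon\beta),$$
and $\theta_k\equiv\theta_i'+\sigma=(1+\gamma)\theta_i'+O(\epsilon/K)$. Thus each pair $\{i,k\}$ has a number $\lambda_{ik}=O(\epsilon\beta)$ such that $\theta\equiv\lambda_{ik}w+O(\epsilon/K)$ in coordinates $i$ and $k$.

For distinct $i,k,l$, it follows that $\lambda_{ik}-\lambda_{il}=2\pi j_i/w_i+O(\epsilon/K)$ for an integer $j_i=O(\beta)$. Adding the three cyclic versions of this relation gives $j_i/w_i+j_k/w_k+j_l/w_l=O(1/K)$. By (3), the three integers vanish. Hence all the $\lambda_{ik}$ agree up to $O(\epsilon/K)$, and any of them serves as $\lambda$. $\square$

Let $\Xi$ be a sum of independent random moves of free goods, two of each type $(n,k)$ with $k<n$. We take it independent of $\mathcal G$ and of $B\sim\nu$.

**Lemma 8 (Local limit).** $\displaystyle\sup_{x\in\mathbb Z^n}\big|\Pr(B\text{ typical},\ X_B+\Xi=x\mid\mathcal G)-\Delta\varphi(\Phi x)\big|=o_P(\Delta L^{-n/2}).$

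*Proof.* For a free good of type $(n,k)$, Lemma 4 shows that each value of $v_{k,g}$ has probability at most $L^{O(1)}/K$, and each value of $(v_{n,g},v_{k,g})$ has probability at most $L^{O(1)}\beta/K$. So a sum with one move of each type $(n,k)$ has atoms at most $L^{O(1)}\Delta$.

The variable $\Xi$ is the sum of two independent copies of this sum. Its atoms are therefore at most $L^{O(1)}\Delta$. By Parseval's identity, so is the integral of $|\psi|$ over the torus, where $\psi$ is its characteristic function. By (7) and the bound on atoms, we may drop the requirement that $B$ be typical.

Let $\chi$ be the characteristic function of $X_B$ given $\mathcal G$. Then
$$|\chi(\theta)|^2=\prod_{g\text{ base}}\big(1-2p_g(1-p_g)(1-\cos(\theta\cdot X_g))\big).$$
The goods are independent, so Lemma 7 gives $\mathbb E|\chi(\theta)|\le\exp(-\Omega(L\min\{1,\|\theta\|_*^2\}))$. We apply Fourier inversion to $\chi\psi$, and split the torus into three regions using a large constant $C$.

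- The region $\|\theta\|_*>1$ has expected absolute integral $e^{-\Omega(L)}L^{O(1)}\Delta$.
- The region $C/\sqrt L<\|\theta\|_*\le1$ has expected absolute integral at most $\Delta\int_{|\tau|>C/\sqrt L}e^{-\Omega(L|\tau|^2)}d\tau$. This is $\Delta L^{-n/2}$ times a factor that vanishes as $C\to\infty$.
- On the remaining region, $\theta=\Phi^{\mathsf T}\tau$ with $|\tau|\le C/\sqrt L$, and $\psi=1+o(1)$. By (8) and Lyapunov's estimate, $\chi(\Phi^{\mathsf T}\tau)$ is uniformly within $o_P(1)$ of the characteristic function of $\varphi$.

None of these bounds depends on $x$. Letting $C\to\infty$ proves the lemma. $\square$

The *tube* of $y$ is the set of points of nonnegative cost that lie in $\mathcal O(z)$ for some $z$ on the line of $y$ with $c(z)\le nL$. It is deterministic and has diameter $O(L/\beta)$. If $|y|=O(K)$, then its points satisfy $|x|=O(K)$.

For a tuple $(S_1,\dots,S_r)$ of sets, the *pattern* of a good $g$ is $(\mathbb 1\{g\in S_a\})_{a\le r}$. The tuple is *rich* if every pattern in $\{0,1\}^r$ occurs on at least two free goods of each type. Only a fraction $\exp(-\Omega(L^{1/3}))$ of the $2^{\ell r}$ choices of free parts fail to be rich.

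**Lemma 9 (Dependent tuples).** *Fix $r$, and let $Y$ be as in Lemma 5. Count the $r$-tuples of distinct typical sets that are not rich, and in which every $X_{S_a}$ has cost at most $c^\circ+\ln L$ and lies in a tube of $Y$. The expectation of this count given $\mathcal G$ is $o_P(1)$.*

*Proof.* Partition $(L^{-2/3},nL]$ into intervals of length $\Theta(L^{-3})$. Let $\mathcal C\subseteq\mathcal G$ record which goods are free or base, their types, and the interval containing each base cost. It suffices to show that the expectation given $\mathcal C$ is $o(1)$ whp.

Whp $\mathcal C$ determines $c^\circ$ and the costs of all sets of marginal goods up to $o(1)$. At most $e^x\prod_g(1+e^{-c_g})$ subsets of a collection of goods have cost at most $x$. So by (4) and (5), whp the sets we count belong to a $\mathcal C$-measurable family with two properties:

1. its members have at most $2^{-\ell}m^{n-1}L^{O(1)}$ different base parts;
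2. for each pair, they have at most $m^{2/n+o(1)}$ different intersections with the goods of that pair.

For a tuple from this family, let $V_{ik}\subseteq\mathbb R^r$ be the span of the patterns of the marginal goods with pair $\{i,k\}$. There are $O(1)$ possible systems of such subspaces, so we fix one. Put
$$V=\sum_{i<k}V_{ik}\otimes(e_k-e_i),\qquad D=\dim V.$$

*The probability of a tuple.* For $g$ of type $(i,k)$, put $a_g=w_kv_{k,g}$. Then $\operatorname{diag}(w)X_g=a_g(e_k-e_i)-\xi_ge_i$. Suppose each $X_{S_j}$ lies in a specified tube. Then the vector
$$\Big(\sum_{g\in S_j}a_g\,(e_{k(g)}-e_{i(g)})\Big)_{j\le r}$$
lies in a specified box of side $O(L/\beta)$. This vector is a linear function of $(a_g)$, with image $V$ and with matrix entries in $\{0,\pm1\}$.

Choose a nonsingular $D\times D$ submatrix and condition on the other variables. The inverse of the submatrix is bounded, so each of the $D$ chosen variables is confined to an interval of length $O(L/\beta)$. Given $\mathcal C$, the $a_g$ are independent, and Lemma 4 bounds their atoms by $L^{O(1)}/K$. Summing over the choices of tubes, the tuple is counted with probability at most $L^{O(1)}m^{-D}$.

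*The number of tuples.* On the goods of a pair $\{i,k\}$, some $\dim V_{ik}$ of the sets determine the others. By property 2, there are at most $m^{D'+o(1)}$ tuples, where $D'=\frac2n\sum_{i<k}\dim V_{ik}$.

For each $i$, the sum of the spaces $V_{ik}\otimes(e_k-e_i)$ over $k\ne i$ is direct. Hence $D\ge\sum_{k\ne i}\dim V_{ik}$, and averaging over $i$ gives $D\ge D'$. If the inequality is strict, then $D\ge D'+1/n$, and the total contribution is $m^{-1/n+o(1)}$.

*The case of equality.* If $D=D'$, each of these $n$ direct sums is all of $V$. Comparing $k$th components gives $V_{kl}\subseteq V_{ik}$ for distinct $i,k,l$. So all the $V_{ik}$ equal one space, of some dimension $d\ge1$, and $D=(n-1)d$. Choose $d$ coordinates that parametrize this space. The corresponding $d$ sets determine the tuple.

We claim that these $d$ sets do not form a rich tuple. Suppose they do. Then $d<r$, and any remaining coordinate is a linear function mapping $\{0,1\}^d$ into $\{0,1\}$. Such a function is zero or a coordinate projection. So one of the sets is empty or two of them coincide, a contradiction.

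By property 1, there are therefore at most $m^{(n-1)d}L^{O(1)}\exp(-\Omega(L^{1/3}))$ tuples. Their total contribution is $o(1)$. $\square$

We can now prove the Poisson limit.

*Proof of Lemma 5.* (a) The masses $\mu(H_a)$ are bounded. By the method of factorial moments, it suffices to prove the following for each fixed $r$, uniformly over sets $H_1,\dots,H_r\subseteq\mathcal O(z)\cup\mathcal O(z')$, which may now overlap. Given $\mathcal G$, the expected number of $r$-tuples of distinct typical sets with $X_{S_a}\in H_a$ for all $a$ is $\prod_a\mu(H_a)+o_P(1)$.

Summing geometric series gives, for low $z$,
$$\sum_{x\in\mathcal O(z)}\mu(x)\big(1+|c(x)-c^*|\big)=O(1).\tag{10}$$
So the points of negative cost, which are never attained, have mass $o_P(1)$. We discard them, and the $H_a$ then lie in tubes. By Lemma 9, only rich tuples matter. Their members are automatically distinct.

Fix the free parts of a rich tuple. For each $a$ and each $k<n$, choose two free goods of type $(n,k)$ that belong to $S_a$ only. Condition on the moves of all other free goods. Then $X_{S_a}=X_{B_a}+\Xi_a+x_a$, where $B_a$ is the base part and the $\Xi_a$ are independent copies of $\Xi$. The vector $x_a$ is fixed, with $|\Phi x_a|=O(L^{1/3})$. The sum over base parts now factorizes over $a$.

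The free goods have total cost $o(1)$, so the $a$th factor is
$$\sum_{x\in H_a}2^{-\ell}Ze^{c(x)+o(1)}\Pr\big(B\text{ typical},\ X_B+\Xi=x-x_a\mid\mathcal G\big).$$
Whp the density $\varphi$ has Lipschitz constant $O(L^{-(n+1)/2})$. By Lemma 8, the probability in this sum therefore equals
$$\Delta\,\varphi(0,\dots,0,c^\circ)\,\Big(1+o_P(1)\big(1+|c(x)-c^*|\big)\Big),$$
uniformly in $x$ and $x_a$. By (10) and the definition of $c^*$, the factor is $2^{-\ell}(\mu(H_a)+o_P(1))$. Summing over the $(1-o(1))2^{\ell r}$ rich choices of free parts proves (a).

(b) By (5) and (7), whp at most $m^{n-1}\exp(-L^{3/5}/4)$ sets of cost at most $c^*+\Lambda$ are not typical. A point $x$ lies in the tube of $y$ only if the coordinates of $x+y$ differ by $O(L/\beta)$. For a given $x$, this holds for at most a fraction $L^{O(1)}m^{1-n}$ of the vectors $y$. A union bound proves (b). $\square$

### 5.6 Proof of Lemma 6

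Let $\bar f$ be the average of $f(\mathcal U+d)$ over $d\in[K]^n$. By Lemma 1, $\mathbb Ef(\mathcal U)=\mathbb E\bar f+o(1)$. So it suffices to show that $\Pr(\bar f<\alpha-\varepsilon)\le\varepsilon+o(1)$ for each fixed $\varepsilon>0$.

Let $w^*$ be a minimizer in (1) for $d=0$. Lemma 2 holds however slowly $\omega$ grows. Hence there is a constant $C$ such that $|w^*-\mathbf 1|\le C/\sqrt m$ with probability at least $1-\varepsilon-o(1)$. All events below are intersected with this one, and with the event that each agent has $\Omega(m)$ safe goods.

**Locating the optimal weights.** Fix $w$ near $\mathbf 1$ and a radius $\delta=o(1)$. Let $N_w$ be the number of goods with $\xi_g\le2K\delta$. Both $N_w$ and $\mathcal X_w$ are determined by $\mathcal F$.

Suppose $|w-w^*|\le\delta$. A fractional optimum gives all agents equal utility. By complementary slackness, it gives all goods other than these $N_w$ entirely to their owners at $w$. Therefore
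$$U_w-y_0\in\mathbb Z\mathbf 1\ \text{ for some }y_0\text{ with last coordinate }0\text{ and }|y_0|\le2KN_w.\tag{11}$$
The vector $U_w-s$ is determined by $\mathcal F$. So by Lemma 1, for each given $y_0$,
$$\Pr(U_w-y_0\in\mathbb Z\mathbf 1\mid\mathcal F)=O\big((K\sqrt m)^{1-n}\big).\tag{12}$$

**Admissibility.** First take $\delta=m^{-1/2-\eta}$. Since $K\delta\ge1$, the variable $N_w$ is binomial with mean $O(m\delta)$. By (11) and (12), $\Pr(|w-w^*|\le\delta)=O((\delta\sqrt m)^{n-1})$ for every fixed $w$ near $\mathbf 1$.

Consider condition (3) in the region $|w-\mathbf 1|\le2C/\sqrt m$, and note that $m^\eta/K\le\delta$. The condition holds automatically when $\sum_ij_i\neq0$. Otherwise, choose $i,k$ with $j_i>0>j_k$. The function $\sum_lj_l/w_l$ is $L^{O(1)}$-Lipschitz and has derivative at least $1$ in the direction $e_k-e_i$. So the points within $1/m$ of an inadmissible vector are covered by $L^{O(1)}(\delta\sqrt m)^{2-n}$ balls of radius $\delta$. The probability that $w^*$ lies in one of these balls is at most $L^{O(1)}m^{-\eta}=o(1)$.

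**Summing over weights.** Now take $\delta=1/m$. Whp $w^*$ is within $\delta$ of an admissible point $w$ of the grid $m^{-1}\mathbb Z^n$, and there are $O(m^{(n-1)/2})$ candidates for $w$. For each of them $|w-\mathbf 1|=o(K/m)$, so by Lemma 4 the binomial variable $N_w$ has bounded mean.

Call $y_0$ *bad for $w$* if the average of $f(y+\mathcal X_w)$ over $y\in y_0+[K]^n$ is below $\alpha-\varepsilon$. This is determined by $\mathcal F$. If $\bar f<\alpha-\varepsilon$, then the vector $y_0$ in (11) is bad. By (12), the probability of this is at most
$$O\big((K\sqrt m)^{1-n}\big)\sum_w\mathbb E\,\#\{y_0\text{ bad for }w:\ (y_0)_n=0,\ |y_0|\le2KN_w\}.$$
For fixed $R$, the hypothesis of the lemma bounds each expectation by
$$K^{n-1}\Big(o(1)+O\big(\mathbb E[N_w^{n-1}\mathbb 1\{N_w>R\}]\big)\Big)=K^{n-1}\big(o(1)+O(1/R)\big),$$
where the constant in $O(1/R)$ does not depend on $R$. The total is $o(1)+O(1/R)$, and letting $R\to\infty$ completes the proof. $\square$
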